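# SIGNS BECOME GAUSSIANS ONE AT A TIME: A SHORT PROOF OF THE BERNOULLI–CHEVET DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bernoulli–Chevet decomposition determines, up to absolute constants, the expected worst-query error of a stochastically rounded value cache. In value dimension one it contains the Bednorz–Latała theorem, which its original proof cites. We prove the whole decomposition, including that case, from two classical tools: Prékopa's theorem and the Sudakov–Fernique inequality. The noise variables are replaced by Gaussians one at a time. At each step, an $\ell_1$-penalized minimization changes the coefficients so that flipping the current sign changes every softmax probability by a factor of at most three. Log-concavity and a maximum principle then show that this sign dominates a Gaussian. The penalties form the amplitude part of the decomposition, and the new coefficients form the Gaussian part. Each part costs at most four times the Bernoulli width. The proof uses no chaining, concentration, Sudakov minoration or information theory.

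## 1 INTRODUCTION

Rounding $n$ value vectors in $\mathbb R^d$ produces a matrix of bounded errors, and each attention query reads a weighted sum of its rows. When each token has one grid spacing, Anonymous (2026) reduces the expected error of the worst query to

$$\mathcal B_d(S)=\mathbb E\sup_{s\in S}\|\varepsilon^\top s\|_2 .$$

Here $S\subset\mathbb R^n$ is bounded and nonempty, and $\varepsilon$ is an $n\times d$ matrix of independent uniform signs. Let $\mathcal G_d(S)$ be the same quantity for a standard Gaussian matrix $G$. With $u_0=d^{-1/2}(1,\dots,1)$ and a standard Gaussian vector $\gamma$, put

$$r(S)=\sup_{s\in S}\|s\|_2,\quad \|S\|_1=\sup_{s\in S}\|s\|_1,\quad g(S)=\mathbb E\sup_{s\in S}\langle\gamma,s\rangle,\quad \mathfrak b_d(S)=\mathbb E\sup_{s\in S}\langle\varepsilon u_0,s\rangle .$$

The main theorem of that paper, its Theorem 7, states that

$$\mathcal B_d(S)\asymp\inf_{S\subset X+Y}\big\{\sqrt d\,\|X\|_1+\mathcal G_d(Y)\big\}\asymp\sqrt d\,r(S)+\mathfrak b_d(S),\tag{1}$$

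$$\mathfrak b_d(S)\asymp\inf_{S\subset X+Y}\big\{\sqrt d\,\|X\|_1+g(Y)\big\},\qquad \mathcal G_d(S)\asymp\sqrt d\,r(S)+g(S).\tag{2}$$

The infima run over bounded $X,Y\subset\mathbb R^n$, and $\asymp$ hides absolute constants.

The difficulty is to construct $X$ and $Y$. For $d=1$, the first relation in Eq. (2) is the theorem of Bednorz & Latała (2014), formerly Talagrand's Bernoulli conjecture. A proof that leaves no work to a citation must therefore prove that theorem too.

We do this by induction on the coordinates, after two reductions. The first replaces the maximum by a smooth function whose partial derivatives are log-concave probabilities (Lemma 2). The second trades one sign for one Gaussian and a deterministic penalty (Proposition 3 and Lemma 5). The trade never increases the expected smooth maximum, so no loss accumulates when it is repeated.

**Contributions.** (i) A comparison between one sign and one Gaussian, which is the only substantial estimate in the paper (Proposition 3). (ii) A proof of the Bernoulli decomposition with constant $4$ for each part (Theorem 6). (iii) Eqs. (1) and (2) for all $S$ and $d$, with explicit constants (Theorem 7).

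**Related work.** Anonymous (2026) derives Eqs. (1) and (2) from the Bednorz–Latała and majorizing measure theorems. Bednorz & Latała (2014) build nested partitions using chopping maps, concentration, Sudakov minoration and a coordinate-removal principle. Bednorz, Martynek & Meller (2026a) shorten the construction, keeping the last three tools and the original partition criterion. Liu & Zadik (2026) pass through estimation in a Cauchy channel, an information–estimation inequality, a rate–distortion integral, a multiscale decomposition and a minimax argument. Their estimates bound the infimum in Eq. (2) at $d=1$ by $4800\pi\,\mathfrak b_1$, where ours give $8\,\mathfrak b_1$. Hu, Wang & Wu (2026) and Bednorz, Martynek & Meller (2026b) treat the wider class of variables with log-concave tails. Liu and Zadik also report an independent proof by an OpenAI model, which we have not seen. The partition and Bayesian proofs both control a functional over all scales and then extract a decomposition from it. The argument here has neither stage.

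Several ingredients are borrowed. Replacing one variable at a time is Lindeberg's method, and it also underlies the contraction principle (Ledoux & Talagrand, 1991). The smooth maximum and the sign pattern of its Hessian appear in Chatterjee (2005), and the same Laplacian structure is used in semi-discrete transport (Kitagawa, Mérigot & Thibert, 2019). Log-concavity of selection probabilities is a standard consequence of Prékopa (1973). Bednorz (2026, Proposition 3.2) applies the Prékopa–Leindler inequality to softmax probabilities to bound suprema from above, and uses the Bernoulli theorem for the converse. Our passage from Theorem 6 to Theorem 7 follows Anonymous (2026) and includes the usual proof of Chevet's inequality (Chevet, 1978). To our knowledge, Proposition 3, Lemma 5 and the resulting proof of Theorem 6 are new.

## 2 FIRST REDUCTION: MAXIMA BECOME LOG-CONCAVE PROBABILITIES

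**Setup.** Let $T$ be a finite nonempty set. For $w\in\mathbb R^T$, write $|w|$ for the vector of absolute values, $\operatorname{osc}w=\max w-\min w$, and

$$\Phi(w)=\log\sum_{t\in T}e^{w_t},\qquad\text{so that}\qquad \max w\le\Phi(w)\le\max w+\log|T|.\tag{3}$$

A vector is *constant* if its entries are equal, and $\partial_h$ is the derivative in direction $h$. Throughout, $\sigma$ is a uniform sign, $U$ is uniform on $[-2,2]$, and $V\sim N(0,\tfrac14)$.

**Definition 1 (Smoothed maximum).** A *smoothed maximum* is a function on $\mathbb R^T$ of the form

$$F(a)=\mathbb E\,\Phi\Big(a+w_0+\sum_{j=1}^k\eta_jw_j\Big),$$

where $k\ge0$, the vectors $w_j\in\mathbb R^T$ are fixed, and the $\eta_j$ are independent real variables, each Gaussian or uniform on an interval. We write $p=\nabla F$.

**Lemma 2 (Three properties).** A smoothed maximum is convex and $C^2$, and the following hold.

(a) $F(a)-\max a$ is bounded, and $F(a+c\mathbf 1)=F(a)+c$ for real $c$. The entries of $p(a)$ are positive and sum to one.

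(b) Each $\log p_t$ is concave.

(c) If $h$ is not constant, then $\partial_hp_t>0$ everywhere when $h_t=\max h$, and $\partial_hp_t<0$ everywhere when $h_t=\min h$.

*Proof idea.* The properties hold for $\Phi$ and survive averaging. For (b), this is Prékopa's theorem (Appendix B). □

The next section uses nothing else about $F$.

## 3 SECOND REDUCTION: A SIGN BECOMES A GAUSSIAN

A Gaussian is unbounded, so a sign cannot dominate it for every convex function. For a smoothed maximum it does, provided that flipping the sign changes each probability by a bounded factor.

**Proposition 3 (Balanced comparison).** Let $F$ be a smoothed maximum, fix $a\in\mathbb R^T$, and define

$$\ell_t(y)=\frac12\log\frac{p_t(a+y)}{p_t(a-y)} .$$

If $\|\ell(y)\|_\infty\le1$, then $\mathbb EF(a+Vy)\le\mathbb EF(a+\sigma y)$.

*Proof idea.* Minimize the right side minus the left over all $y$ satisfying the hypothesis. If $\ell(y)\ne0$, a small step in direction $-\ell(y)$ lowers this difference, by (b), and preserves the hypothesis, by (c). So a minimizer has $\ell(y)=0$. Such a $y$ is constant, and the two sides are then equal (Appendix C). □

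**Remark 4 (Why uniform variables are used).** Proposition 3 fails if Definition 1 allows signs. Take $|T|=2$, $F(a)=\mathbb E\Phi(a+(M\sigma',0))$ for a sign $\sigma'$, $a=0$ and $y=(M/2,0)$. As $M\to\infty$, we have $\ell(y)\to0$ and $\mathbb EF(\sigma y)=M/2+o(1)$, whereas $\mathbb EF(Vy)\ge M/2+M\,\mathbb E(V/2-1)_+$. We therefore keep each coordinate uniform until its turn comes.

A penalty enforces the hypothesis of Proposition 3.

**Lemma 5 (One replacement).** For every smoothed maximum $F$ and every $x\in\mathbb R^T$, there is $y\in\mathbb R^T$ such that

$$\mathbb EF\big(\tfrac12|x-y|+Vy\big)\le\mathbb EF(Ux).$$

*Proof idea.* Let $y$ minimize $\mathbb EF(\frac12|x-y|+\sigma y)$, and put $a=\frac12|x-y|$. First-order optimality gives $\frac13\le p_t(a+y)/p_t(a-y)\le3$ for every $t$ (Appendix C). □

## 4 THE STRUCTURE THEOREM

For bounded nonempty $T\subset\mathbb R^m$, let $b(T)=\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$, with independent uniform signs $\sigma_i$.

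**Theorem 6 (Bernoulli decomposition).** For every finite nonempty $T\subset\mathbb R^m$, there is a map $z:T\to\mathbb R^m$ such that

$$\mathbb E\max_{t\in T}\big\{\|t-z(t)\|_1+\langle\gamma,z(t)\rangle\big\}\le4\,b(T).\tag{4}$$

In particular, $\max_t\|t-z(t)\|_1\le4b(T)$ and $g(z(T))\le4b(T)$.

*Proof idea.* Apply Lemma 5 once to each coordinate, absorbing the other coordinates into $F$. Scaling removes the error in Eq. (3) (Appendix D). □

Write $I_{\rm vec}(S)$ for the infimum in Eq. (1) and $I_{\rm flat}(S)$ for the infimum in Eq. (2).

**Theorem 7 (Bernoulli–Chevet decomposition, with constants).** For every bounded nonempty $S\subset\mathbb R^n$ and every $d\ge1$,

$$\sqrt{2/\pi}\;\mathfrak b_d(S)\le I_{\rm flat}(S)\le8\,\mathfrak b_d(S),\tag{5}$$

$$\max\big\{\sqrt{d/3}\,r(S),\,g(S)\big\}\le\mathcal G_d(S)\le\sqrt d\,r(S)+g(S),\tag{6}$$

$$\max\big\{\sqrt{d/3}\,r(S),\,\mathfrak b_d(S)\big\}\le\mathcal B_d(S)\le\sqrt{\pi/2}\;I_{\rm vec}(S)\le\sqrt{\pi/2}\,\big(\sqrt d\,r(S)+12\,\mathfrak b_d(S)\big).\tag{7}$$

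All the quantities are nonnegative, so Eqs. (1) and (2) follow.

*Proof idea.* Apply Theorem 6 to the matrices $su_0^\top$, with $s$ in a finite net of $S$, and multiply both parts by $u_0$. Chevet's inequality then bounds the Gaussian part (Appendix D). □

## 5 DISCUSSION

The amplitude part of the decomposition is the total penalty paid to keep every coordinate balanced. No scale has to be selected, because the hypothesis of Proposition 3 concerns ratios of probabilities and treats rare and common indices alike.

We have not optimized the constants. We also do not reprove the majorizing measure theorem. It would be needed to restate Theorem 6 with the chaining functional $\gamma_2$ in place of $g$, but Eqs. (1) and (2) involve only Gaussian widths.

**Takeaway**

- **Penalize.** An $\ell_1$ penalty limits the effect of one sign on every softmax probability.
- **Compare.** Under log-concave noise, such a sign dominates a Gaussian of variance $1/4$.
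- **Repeat.** One pass through the coordinates produces the decomposition.

## REPRODUCIBILITY STATEMENT

Appendix A states the two external theorems. Appendices B to D contain the complete proofs, and every numerical estimate can be checked by hand.

## A EXTERNAL RESULTS USED IN THE PROOFS

**Theorem 8 (Prékopa, 1973, Theorem 6).** If $f:\mathbb R^N\times\mathbb R^k\to[0,\infty)$ is log-concave and each $f(a,\cdot)$ is integrable, then $a\mapsto\int f(a,\eta)\,d\eta$ is log-concave.

This is used once, for Lemma 2(b). It is the only external theorem behind Theorem 6.

**Theorem 9 (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11).** Let $(A_i)$ and $(B_i)$ be centered Gaussian vectors on the same finite index set. If $\mathbb E(A_i-A_j)^2\le\mathbb E(B_i-B_j)^2$ for all $i,j$, then $\mathbb E\max_iA_i\le\mathbb E\max_iB_i$.

This is used once, for the upper bound in Eq. (6).

## B PROOFS FOR THE FIRST REDUCTION

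**Proof of Lemma 2.** The function $\Phi$ is convex, and $\Phi(w+c\mathbf 1)=\Phi(w)+c$. Its gradient $q$ is the positive probability vector $q_t(w)=e^{w_t-\Phi(w)}$, and

$$\partial_hq_t=\sum_{t'\in T}q_tq_{t'}(h_t-h_{t'}).\tag{8}$$

Let $W=w_0+\sum_j\eta_jw_j$. The first two derivatives of $\Phi$ are bounded, so $F$ is convex and $C^2$, and we may differentiate twice under the expectation. In particular $p(a)=\mathbb Eq(a+W)$.

Part (a) now follows from Eq. (3) and the integrability of $W$. Part (c) follows by averaging Eq. (8). For (b), note that $q_t$ is log-concave, $W$ is affine in $\eta=(\eta_1,\dots,\eta_k)$, and $\eta$ has a log-concave density. The product of $q_t(a+W)$ and this density is therefore log-concave in $(a,\eta)$, and Theorem 8 applies. □

## C PROOFS FOR THE SECOND REDUCTION

**Proof of Proposition 3.** Put

$$\Delta(y)=\mathbb EF(a+\sigma y)-\mathbb EF(a+Vy),\qquad K=\{y:\|\ell(y)\|_\infty\le1\}.$$

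The maps $\Delta$ and $\ell$ are $C^1$. We must show that $\Delta\ge0$ on $K$.

*Step 1: if $y\in K$ and $\ell=\ell(y)\neq0$, then $\partial_\ell\Delta(y)>0$.* Let $\mu_t=\sqrt{p_t(a+y)\,p_t(a-y)}$, so that $p_t(a\pm y)=\mu_te^{\pm\ell_t}$. For real $v$, define

$$J=\sum_t\mu_t\ell_t^2>0,\qquad Z(v)=\sum_t\mu_te^{v\ell_t},\qquad \rho_t(v)=p_t(a+vy)-\mu_te^{v\ell_t}.$$

By Lemma 2(b), $v\mapsto\log p_t(a+vy)$ is concave. It agrees with the affine function $\log\mu_t+v\ell_t$ at $v=\pm1$. Hence $\rho_t(v)\ge0$ for $|v|\le1$ and $\rho_t(v)\le0$ for $|v|\ge1$. This sign does not depend on $t$, and the $p_t$ sum to one, so

$$\sum_t|\rho_t(v)|=|1-Z(v)|\le\tfrac12J\,|v^2-1|\,e^{\max\{1,|v|\}}.\tag{9}$$

The inequality is the remainder formula for linear interpolation. Indeed, $Z(\pm1)=1$ gives $Z(v)-1=\frac12(v^2-1)Z''(\zeta)$ for some $|\zeta|\le\max\{1,|v|\}$, and $0\le Z''(\zeta)\le Je^{|\zeta|}$.

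We have $\nabla\Delta(y)=\mathbb E[\sigma p(a+\sigma y)]-\mathbb E[Vp(a+Vy)]$ and $\mathbb E[Ve^{V\ell_t}]=\frac14\ell_te^{\ell_t^2/8}$. Using $\ell_t\sinh\ell_t\ge\ell_t^2$, $|\ell_t|\le1$ and Eq. (9), we get

$$\begin{aligned}\partial_\ell\Delta(y)&=\sum_t\mu_t\ell_t\sinh\ell_t-\frac14\sum_t\mu_t\ell_t^2e^{\ell_t^2/8}-\mathbb E\Big[V\sum_t\ell_t\rho_t(V)\Big]\\&\ge J\Big(1-\frac{e^{1/8}}4-\frac12\,\mathbb E\big[|V^3-V|\,e^{\max\{1,|V|\}}\big]\Big).\end{aligned}$$

Now

$$\mathbb E(V^3-V)^2=\tfrac{15}{64}-\tfrac{6}{16}+\tfrac14=\tfrac7{64},\qquad \mathbb Ee^{2\max\{1,|V|\}}\le e^2+2\,\mathbb Ee^{2V}=e^2+2\sqrt e<11 .$$

By Cauchy–Schwarz, the expectation in the bracket is less than $\sqrt{77}/8<9/8$. Thus $\partial_\ell\Delta(y)\ge J(1-\frac13-\frac9{16})>0$.

*Step 2: $\Delta$ attains its minimum on $K$.* By Lemma 2(a), adding a constant vector to $y$ changes neither $\Delta(y)$ nor $\ell(y)$. The same lemma gives

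$$\Delta(y)=\mathbb E\max(\sigma y)-\mathbb E\max(Vy)+O(1)=\tfrac12(1-\mathbb E|V|)\operatorname{osc}y+O(1),$$

with an error bounded uniformly in $y$. Since $\mathbb E|V|\le\frac12$, the function $\Delta$ tends to infinity at infinity on the hyperplane $\sum_ty_t=0$. The set $K$ is closed and contains $0$, so a minimizer $y$ exists.

*Step 3: the minimum is zero.* Suppose that $h=\ell(y)\ne0$ at this minimizer. Then $h$ is not constant, because $p(a+y)$ and $p(a-y)$ both sum to one. We have

$$\frac{d}{d\tau}\ell_t(y-\tau h)\Big|_{\tau=0}=-\frac12\left(\frac{\partial_hp_t(a+y)}{p_t(a+y)}+\frac{\partial_hp_t(a-y)}{p_t(a-y)}\right).$$

By Lemma 2(c), this is negative when $h_t=1$ and positive when $h_t=-1$. The other constraints defining $K$ are slack. Hence $y-\tau h\in K$ for small $\tau>0$, and Step 1 gives $\Delta(y-\tau h)<\Delta(y)$, a contradiction.

Therefore $p(a+y)=p(a-y)$. If $y$ were not constant, Lemma 2(c) would make $v\mapsto p_t(a+vy)$ strictly increasing for any $t$ with $y_t=\max y$. So $y$ is constant, and $\min_K\Delta=\Delta(0)=0$. □

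**Proof of Lemma 5.** Let $\Psi(y)=\mathbb EF(\frac12|x-y|+\sigma y)$. Convexity and Lemma 2(a) give

$$\Psi(y)\ge F\big(\tfrac12|x-y|\big)\ge\tfrac12\|x-y\|_\infty-O(1),$$

so $\Psi$ has a minimizer $y$. Put $a=\frac12|x-y|$.

Fix $t\in T$ and $\theta\in\{\pm1\}$, and let $e_t$ be the coordinate vector. Since $F$ increases in each coordinate, the triangle inequality gives, for $\tau\ge0$,

$$\Psi(y)\le\Psi(y+\tau\theta e_t)\le\mathbb EF\big(a+\sigma y+\tau(\tfrac12+\theta\sigma)e_t\big).$$

Equality holds at $\tau=0$, so the derivative of the right side there is nonnegative:

$$\tfrac34\,p_t(a+\theta y)-\tfrac14\,p_t(a-\theta y)\ge0 .$$

Thus $\|\ell(y)\|_\infty\le\frac12\log3<1$, and Proposition 3 yields

$$\mathbb EF(a+Vy)\le\Psi(y)\le\Psi(x)=\mathbb EF(\sigma x)\le\mathbb EF(Ux).$$

The last step is Jensen's inequality, since $\mathbb E[U\mid\operatorname{sign}U]=\operatorname{sign}U$. □

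## D PROOF OF THE STRUCTURE THEOREM

**Proof of Theorem 6.** For $i\le m$, let $x_i=(t_i)_{t\in T}\in\mathbb R^T$, and let $U_i,V_i$ be copies of $U,V$, all independent. We choose deterministic vectors $y_1,\dots,y_m\in\mathbb R^T$ in order, writing

$$H_k=\sum_{i\le k}\big(\tfrac12|x_i-y_i|+V_iy_i\big)+\sum_{i>k}U_ix_i .$$

Given $y_1,\dots,y_{k-1}$, the vector $W=H_{k-1}-U_kx_k$ is independent of $(U_k,V_k)$, and $F(a)=\mathbb E\Phi(a+W)$ is a smoothed maximum. Lemma 5 with $x=x_k$ provides $y_k$ such that $\mathbb E\Phi(H_k)\le\mathbb E\Phi(H_{k-1})$. By Eq. (3),

$$\mathbb E\max H_m\le\mathbb E\max H_0+\log|T|\le2b(T)+\log|T|.\tag{10}$$

For the second inequality, condition on $(U_i)$ and draw independent signs $\sigma_i$ with means $U_i/2$. Unconditionally these signs are independent and uniform, and Jensen's inequality applies.

The left side of Eq. (4) is continuous in $z$. It is at least $\max_t\|t-z(t)\|_1$, because each $\langle\gamma,z(t)\rangle$ is centered. It therefore has a minimum $M(T)$ over all maps $z$. Taking $z(t)=((y_i)_t)_{i\le m}$ and $\gamma_i=2V_i$ in Eq. (10) shows that

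$$M(T)\le4b(T)+2\log|T| .$$

Both $M$ and $b$ are positively homogeneous. Apply this bound to $\lambda T$, divide by $\lambda$, and let $\lambda\to\infty$. This proves Eq. (4), and with it the $\ell_1$ bound. Dropping the nonnegative $\ell_1$ term in Eq. (4) gives the bound on $g(z(T))$. □

**Proof of Theorem 7.** Matrices carry the entrywise inner product and the entrywise $\ell_1$ and $\ell_2$ norms.

*Lower bounds.* Testing the direction $u_0$ gives $\mathcal B_d(S)\ge\mathfrak b_d(S)$. It also gives $\mathcal G_d(S)\ge g(S)$, since $Gu_0$ is standard Gaussian.

For a unit vector $s$, let $Q=\|\varepsilon^\top s\|_2$ or $Q=\|G^\top s\|_2$. The $d$ coordinates have second moment $1$ and fourth moment at most $3$, so $\mathbb EQ^2=d$ and $\mathbb EQ^4\le3d^2$. Hölder's inequality gives

$$\mathbb EQ\ge(\mathbb EQ^2)^{3/2}(\mathbb EQ^4)^{-1/2}\ge\sqrt{d/3}.$$

This proves the first inequalities in Eqs. (6) and (7).

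*Chevet's inequality.* For $s,s'\in S$ and unit vectors $u,u'\in\mathbb R^d$,

$$\|su^\top-s'u'^\top\|_2^2=\|s-s'\|_2^2+\langle s,s'\rangle\|u-u'\|_2^2\le\|s-s'\|_2^2+r(S)^2\|u-u'\|_2^2 .$$

Theorem 9 thus compares $\langle G,su^\top\rangle$ with $\langle\gamma,s\rangle+r(S)\langle\gamma',u\rangle$, where $\gamma'$ is an independent standard Gaussian vector in $\mathbb R^d$. Exhaust a countable dense set of pairs $(s,u)$ by finite sets, and use $\mathbb E\|\gamma'\|_2\le\sqrt d$. This proves the upper bound in Eq. (6).

*Every decomposition gives an upper bound.* The signs of $G$ are independent and uniform, and $\mathbb E[G\mid\operatorname{sign}G]=\sqrt{2/\pi}\,\operatorname{sign}G$. By Jensen's inequality,

$$\mathfrak b_d(Y)\le\sqrt{\pi/2}\,g(Y),\qquad \mathcal B_d(Y)\le\sqrt{\pi/2}\,\mathcal G_d(Y).$$

The rows of $\varepsilon$ have norm $\sqrt d$, so $\langle\varepsilon u_0,x\rangle\le\|\varepsilon^\top x\|_2\le\sqrt d\,\|x\|_1$ for every $x$. Adding the bounds for the two parts of $S\subset X+Y$ proves the first inequality in Eq. (5) and the second in Eq. (7).

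*A good decomposition.* Fix $\delta>0$ and a finite $\delta$-net $S'\subset S$ in the $\ell_1$ norm. The set $T=\{su_0^\top:s\in S'\}\subset\mathbb R^{n\times d}$ satisfies $b(T)\le\mathfrak b_d(S)$. Take $z$ from Theorem 6, and put

$$z_s=z(su_0^\top),\qquad y_s=z_su_0,\qquad Y=\{y_s:s\in S'\}.$$

Every matrix $A$ satisfies $\sqrt d\,\|Au_0\|_1\le\|A\|_1$. With $A=su_0^\top-z_s$, this gives

$$\sqrt d\,\|s-y_s\|_1\le4\mathfrak b_d(S)\qquad(s\in S').\tag{11}$$

For $\gamma=Gu_0$ we have $\mathbb E[G\mid\gamma]=\gamma u_0^\top$, so $\mathbb E[\langle G,z_s\rangle\mid\gamma]=\langle\gamma,y_s\rangle$. Jensen's inequality gives $g(Y)\le g(z(T))\le4\mathfrak b_d(S)$.

Let $X$ be the closed $\ell_1$ ball of radius $4\mathfrak b_d(S)/\sqrt d+\delta$ about the origin. By Eq. (11), $S\subset X+Y$ and $\sqrt d\,r(Y)\le\sqrt d\,r(S)+4\mathfrak b_d(S)$. Applying Eq. (6) to $Y$ for the second bound, we obtain

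$$I_{\rm flat}(S)\le8\mathfrak b_d(S)+\sqrt d\,\delta,\qquad I_{\rm vec}(S)\le\sqrt d\,r(S)+12\mathfrak b_d(S)+\sqrt d\,\delta .$$

Letting $\delta\to0$ completes Eqs. (5) and (7). □
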